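# The Projection Property for Moments of Any Order and Convex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear projections between distribution families with fixed mean and covariance are known to be surjective. We determine exactly when this remains true if moments of any order $k\ge2$ are fixed and the support is confined to a closed convex set. Apart from trivial cases, it is true precisely for Gaussian or Student moments on the whole space, and for Pearson type II moments on their ellipsoid. In each of these cases we construct the pre-images explicitly, for every projection matrix. When $k$ is even or the support is bounded, every other family fails already for the worst-case probability of some half-space. As an application we obtain exact second order cone formulas for worst-case value-at-risk and conditional value-at-risk under higher moment and support information.

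## 1 Introduction

A decision maker rarely knows the distribution of the returns, features or rewards that she faces. The minimax approach collects what she does know into a family of distributions and guards against its worst member. Often the uncertain vector $\mathbf R$ matters only through a projection $X^T\mathbf R$. It is then natural to project the prior information as well, and to solve a low dimensional problem. Nothing is lost if every distribution consistent with the projected information comes from a member of the original family. This is the *projection property*.

Popescu [2] proved the property for families with given mean and covariance when $X$ is a vector; see also [3]. Yu, Li, Schuurmans and Szepesvári [1] proved it for all matrices, and added symmetry, log-concavity and symmetric linear unimodality. Later work obtained similar reductions for uncertain first and second moments [4; 5] and for Wasserstein balls [6; 7]. None of these reductions prescribes moments beyond the second. Such information can make a worst-case analysis much less conservative, and it is well understood in one dimension [8; 9]. In several dimensions, however, sharp bounds are NP-hard in general once fourth moments or nonnegativity are imposed [10], and [1] notes that the reduction fails on the nonnegative orthant.

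We settle the question for all families given by moments up to some order and a closed convex support. Theorem 1 establishes the projection property, at every order, for a one-parameter scale of families. It contains the main theorem of [1]. It also covers mean and covariance with a bound on the Mahalanobis distance, and elliptical fourth moments with any kurtosis of at least 3. Theorem 2 adds shape constraints. Theorem 3 shows that there are no further examples.

The pre-images in [1] are built by adding independent noise. We let the scale of the noise depend on the projected vector, imitating the classical conditional laws of Student and Pearson type II vectors [11]. The converse is related to characterizations of a single distribution by its conditional moments [12; 13; 14], and the same three types occur in a decomposition theorem of Ruben and Miles [15]. Here only finitely many moments are given, and the form of the conditional moments has to be deduced from surjectivity.

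## 2 A Projection Property for Higher Moments

Fix $k\ge2$ and put $n=\lfloor k/2\rfloor$. Random variables are in boldface, and $\mathbf G$ is a standard Gaussian vector of the appropriate dimension. We write $\mu_X=X^T\mu$ and $\Sigma_X=X^T\Sigma X$. Call $b\in\mathbb R$ *admissible in dimension $p$* if

$$(2n-1)b<1\qquad\text{and}\qquad 1+(p-1)b\ge0. \tag{1}$$

It is then admissible in every lower dimension. Define

$$h(z)=1-b+b|z|^2,\qquad \theta_s=\prod_{i=0}^{s-1}\frac{1-b}{1-(2i+1)b}\quad(0\le s\le n).$$

**Definition 1** *Let $\mathcal Z_p$ be the family of distributions on $\mathbb R^p$ with finite $k$-th moments such that $h(\mathbf Z)\ge0$ almost surely and, for every homogeneous polynomial $f$ of degree at most $k$,*

$$\mathbb E f(\mathbf Z)=\begin{cases}\theta_s\,\mathbb E f(\mathbf G),&\deg f=2s,\\ 0,&\deg f\text{ odd}.\end{cases} \tag{2}$$

*Given $\Sigma\succeq0$ of rank $p$, write $\Sigma=AA^T$ where $A$ has $p$ columns. Let $(\mu,\Sigma)_{k,b}$ consist of the laws of $\mu+A\mathbf Z$ with $\mathbf Z\sim\mathcal Z_p$, and put $K_b(\mu,\Sigma)=\mu+A\{z:h(z)\ge0\}$.*

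By orthogonal invariance the choice of $A$ is immaterial. Since $\theta_1=1$, all members have mean $\mu$ and covariance $\Sigma$. Their odd central moments up to order $k$ vanish, and the remaining constraints are as follows.

| | Even moments are those of | Support constraint |
|---|---|---|
| $b>0$ | Student's $t$ with $1+1/b$ degrees of freedom | none |
| $b=0$ | the Gaussian | none |
| $b<0$ | Pearson type II | Mahalanobis distance at most $\rho=\sqrt{1-1/b}$ |

The standardized Pearson type II density is proportional to $(\rho^2-|z|^2)^{(\rho^2-p-2)/2}$ on the ball of radius $\rho$. For $\rho^2=p$ we mean the uniform law on the sphere. We set $\rho=\infty$ when $b\ge0$.

**Theorem 1 (Projection property of order $k$)** *Let $\mu\in\mathbb R^m$ and $\Sigma\succeq0$, and let $b$ be admissible in dimension $\operatorname{rank}\Sigma$. Then $(\mu,\Sigma)_{k,b}$ is nonempty, and for every $X\in\mathbb R^{m\times d}$ the projection $\mathbf R\mapsto X^T\mathbf R$ maps it **onto** $(\mu_X,\Sigma_X)_{k,b}$. Given $\mathbf r\sim(\mu_X,\Sigma_X)_{k,b}$, a pre-image with $X^T\mathbf R=\mathbf r$ almost surely can be built from $\mathbf r$ and independent noise.*

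**Proof:** Let $p=\operatorname{rank}\Sigma$ and $q=\operatorname{rank}\Sigma_X$. After multiplying $A$ on the right by an orthogonal matrix, we have $X^TA=[D\ \ 0]$, where $D$ has $q$ independent columns. Then $\Sigma_X=DD^T$. So it suffices to show that keeping the first $q$ coordinates maps $\mathcal Z_p$ onto $\mathcal Z_q$. This map preserves (2) and sends $\{h\ge0\}\subseteq\mathbb R^p$ onto $\{h\ge0\}\subseteq\mathbb R^q$. Hence it maps $\mathcal Z_p$ into $\mathcal Z_q$, and

$$X^TK_b(\mu,\Sigma)=K_b(\mu_X,\Sigma_X). \tag{3}$$

We now extend any $\mathbf z\sim\mathcal Z_q$, $0\le q<p$, to some $(\mathbf z,\mathbf y)\sim\mathcal Z_{q+1}$. Iteration gives surjectivity, and starting from $q=0$ gives nonemptiness.

Put $\beta_j=\prod_{i=0}^{j-1}\big(1+(q-1-2i)b\big)$, which is positive for $j\le n$ by (1). We need a symmetric variable $\mathbf w$, independent of $\mathbf z$ and with all moments finite, such that

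$$1+b\mathbf w^2\ge0,\qquad \mathbb E\mathbf w^{2j}=(2j-1)!!/\beta_j\quad(0\le j\le n). \tag{4}$$

* If $b=0$, take a standard Gaussian variable $\mathbf w=\mathbf g$.
* If $b>0$, let $\eta=q+1+1/b>2n$. The variable $1/(b\chi^2_\eta)$ has $j$-th moment $1/\beta_j$ for $j\le n$. The mean of a random vector lies in the convex hull of its range, so some positive $\mathbf V$ with finitely many values has the same first $n$ moments. Take $\mathbf w=\sqrt{\mathbf V}\mathbf g$ with independent factors.
* If $b<0$, let $\lambda=(1+qb)/(2|b|)\ge0$. Take $\mathbf w$ symmetric with $|b|\mathbf w^2\sim\mathrm{Beta}(\frac12,\lambda)$, read as the constant 1 if $\lambda=0$. Its moments $\mathbb E(|b|\mathbf w^2)^j=\prod_{i<j}\frac{2i+1}{2i+1+2\lambda}$ give (4).

Define

$$\mathbf y=\sqrt{h(\mathbf z)}\;\mathbf w. \tag{5}$$

Then $\mathbf y$ has a finite $k$-th moment, and $h(\mathbf z,\mathbf y)=h(\mathbf z)(1+b\mathbf w^2)\ge0$.

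To verify (2), we claim that for $f$ homogeneous of degree $2s$ on $\mathbb R^q$ and $s+j\le n$,

$$\mathbb E[f(\mathbf z)h(\mathbf z)^j]=\beta_j\,\theta_{s+j}\,\mathbb Ef(\mathbf G). \tag{6}$$

For $j=0$ this is (2). For the induction step, apply (6) to $f$ and to $|z|^2f$, and use $\mathbb E[|\mathbf G|^2f(\mathbf G)]=(q+2s)\mathbb Ef(\mathbf G)$:

$$\mathbb E[f(\mathbf z)h(\mathbf z)^{j+1}]=\beta_j\big[(1-b)\theta_{s+j}+b(q+2s)\theta_{s+j+1}\big]\mathbb Ef(\mathbf G).$$

Since $(1-b)\theta_{s+j}=(1-(2s+2j+1)b)\theta_{s+j+1}$, the bracket equals $(1+(q-1-2j)b)\theta_{s+j+1}$. This proves (6).

By (4) and (6), $\mathbb E[f(\mathbf z)\mathbf y^{2j}]=\theta_{s+j}(2j-1)!!\,\mathbb Ef(\mathbf G)$, as (2) requires. Monomials with an odd power of $\mathbf y$ have mean zero because $\mathbf w$ is symmetric. Finally, if $f$ has odd degree and $\deg f+2j\le k$, then $fh^j$ is an odd polynomial of degree at most $k$, so $\mathbb E[f(\mathbf z)\mathbf y^{2j}]=0$. ∎

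For $k=2$ and $b=0$ this is Theorem 1 of [1], and for $b=0$ the construction is theirs. The dependent noise in (5) is also compatible with shape information.

**Definition 2** *A vector $\mathbf R$ is **symmetric** about $\mu$ if $\mathbf R-\mu$ and $\mu-\mathbf R$ have the same law. It is **symmetric linear unimodal** if, in addition, the c.d.f. of every $u^T(\mathbf R-\mu)$ is convex on $(-\infty,0)$ and concave on $(0,\infty)$. It is **log-concave** if its law is a log-concave measure.*

All three classes are closed under affine maps. We also need two standard facts.

**Lemma 1 ([16], Chapters 1 and 2)** *A sum of two independent real variables that are symmetric and unimodal about 0 is symmetric and unimodal about 0. A product of log-concave measures is log-concave.*

**Theorem 2 (Shape constraints)** *Theorem 1 remains true when both families are restricted to their symmetric members. The same holds for their symmetric linear unimodal members if $b\ge0$, and for their log-concave members if $b=0$.*

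**Proof:** We check that the step (5) preserves each shape. Symmetry is preserved since $h$ is even and $\mathbf w$ is symmetric. If $b=0$, then $\mathbf y$ is an independent Gaussian, and Lemma 1 gives log-concavity.

Let $b\ge0$, with $\mathbf V=1$ if $b=0$. Given $(\mathbf z,\mathbf V)$, the variable $\mathbf y$ is $\mathcal N(0,\mathbf Vh(\mathbf z))$. Without changing the law of $(\mathbf z,\mathbf y)$ we may therefore take $\mathbf y=\sqrt{\mathbf V}(\sqrt{1-b}\,\mathbf g+\sqrt b\,\mathbf G^T\mathbf z)$, with $\mathbf z,\mathbf V,\mathbf g,\mathbf G$ independent. Then

$$u^T\mathbf z+a\mathbf y=(u+a\sqrt{b\mathbf V}\,\mathbf G)^T\mathbf z+a\sqrt{(1-b)\mathbf V}\,\mathbf g .$$

Given $(\mathbf V,\mathbf G)$, this is symmetric and unimodal about 0 by Lemma 1. Both properties survive mixing. ∎

**Corollary 1** *For every matrix $X$ and every functional $\Psi$ that depends only on the law of its argument,*

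$$\sup_{\mathbf R\sim(\mu,\Sigma)_{k,b}}\Psi(X^T\mathbf R)=\sup_{\mathbf r\sim(\mu_X,\Sigma_X)_{k,b}}\Psi(\mathbf r).$$

*The same is true for the restricted families of Theorem 2.*

**Proof:** Both sides range over the same set of laws. ∎

## 3 No Other Family Has the Property

Let $K\subseteq\mathbb R^m$ be closed and convex. Let $P$ be a distribution on $K$ with finite $k$-th moments, mean $\mu$ and covariance $\Sigma$. Write $\mathcal F$ for the family of all distributions on $K$ that share the moments of $P$ up to order $k$. Write $\mathcal F_X$ for the family of all distributions on $X^TK$ that share those of the projection of $P$. Passing to the affine hull of the support of $P$ does not change $\mathcal F$, so we assume $\Sigma\succ0$.

Call the data *trivial* if $\mathcal F_x$ is a single law for every vector $x$. By the Cramér–Wold theorem every $\mathcal F_X$ is then a single law, and surjectivity is automatic. Lemmas 2 and 3 below show that this can happen only if $P$ is supported on at most $k$ points.

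**Theorem 3 (Classification)** *Let $m\ge2$, $k\ge2$ and $\Sigma\succ0$, and suppose the data are not trivial. The following are equivalent.*

*(a) The projection from $\mathcal F$ to $\mathcal F_X$ is surjective for every matrix $X$.*

*(b) The projection from $\mathcal F$ to $\mathcal F_x$ is surjective for every vector $x$.*

*(c) For some $b$ admissible in dimension $m$, $K=K_b(\mu,\Sigma)$ and $\mathcal F=(\mu,\Sigma)_{k,b}$.*

*If $k$ is even or $K$ is bounded, they are also equivalent to:*

*(d) For all vectors $x$ and all $t\in\mathbb R$, $\ \sup_{\mathbf R\sim\mathcal F}\Pr(x^T\mathbf R\ge t)=\sup_{\mathbf r\sim\mathcal F_x}\Pr(\mathbf r\ge t)$.*

The proof tests surjectivity on laws with very few atoms, and uses three univariate lemmas. Let $\Pi_j$ denote the polynomials of degree at most $j$. For an interval $I$, let $M(I)\subseteq\mathbb R^k$ be the convex hull of $\{(t,\dots,t^k):t\in I\}$.

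**Lemma 2 (Principal representations; [8], Chapter II)** *Every interior point of $M([t_-,t_+])$ is the moment vector of two distinct laws $\nu^+,\nu^-$ on $[t_-,t_+]$ with the following properties. The point $t_+$ is an atom of $\nu^+$. If $k=2n$, each law consists of $n+1$ atoms. If $k=2n+1$, then $\nu^-$ consists of $n+1$ atoms, and $\nu^+$ of $n+2$ atoms including $t_-$.*

**Lemma 3** *Let $\nu$ be a law on a nondegenerate interval $I$ with moment vector $c\in\mathbb R^k$. Either $c$ is interior to $M([t_-,t_+])$ for some $[t_-,t_+]\subset\operatorname{int}I$, or $\nu$ is supported on at most $k$ points and is the only law on $I$ with these moments.*

**Proof:** If $c$ is interior to $M(\operatorname{int}I)$, it is interior to a simplex contained in that set. The vertices involve finitely many points of $\operatorname{int}I$, which gives the first alternative. Otherwise a separating hyperplane through $c$ gives a nonzero $f\in\Pi_k$ with $f\ge0$ on $I$ and $\int f\,d\nu=0$. Every law on $I$ with moments $c$ lives on the at most $k$ zeros of $f$, and a Vandermonde system determines its weights. ∎

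The next lemma forces conditional moments to be polynomials. Its linear algebra is the familiar duality of Reed–Solomon codes.

**Lemma 4** *Let $\nu^\pm$ be as in Lemma 2, and let $0\le j\le k$. Suppose that functions $g^\pm$ on their supports satisfy*

$$\int t^ig^+\,d\nu^+=\int t^ig^-\,d\nu^-\qquad(0\le i\le k-j).$$

*Then $g^+$ and $g^-$ are restrictions of one polynomial in $\Pi_j$.*

**Proof:** The nonzero signed measure $\omega=\nu^+-\nu^-$ annihilates $\Pi_k$, so it has at least $k+2$ atoms. The numbers of atoms of $\nu^+$ and $\nu^-$ add up to $k+2$. Hence their supports are disjoint, and $\omega$ is nonzero at each point of their union $S$. The bilinear form $\int fg\,d\omega$ on $\mathbb R^S$ is thus nondegenerate. The orthogonal complement of $\Pi_{k-j}$ has dimension $j+1$ and contains $\Pi_j$, so it equals $\Pi_j$. By hypothesis it contains the function formed by $g^+$ and $g^-$. ∎

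**Proof of Theorem 3:** Under (c), equation (3) gives $\mathcal F_X=(\mu_X,\Sigma_X)_{k,b}$, so Theorem 1 gives (a). Clearly (a) implies (b), and (b) implies (d). We now assume either (b), or (d) with $k$ even or $K$ bounded, and prove (c).

After an affine change of variables, $\mu=0$ and $\Sigma=\mathbb I$. Let $\mathbf R\sim P$. For a unit vector $x$ put

$$c_j(x)=\mathbb E(x^T\mathbf R)^j,\qquad c(x)=(c_j(x))_{j=1}^k,\qquad H(x)=\sup_{z\in K}x^Tz\in(0,\infty].$$

The interior of $x^TK$ is $J_x=(-H(-x),H(x))$. Let $\Omega$ be the set of unit vectors $x$ for which $c(x)$ is interior to $M([t_-,t_+])$ for some $[t_-,t_+]\subset J_x$. Clearly $\Omega=-\Omega$. The set $\Omega$ is nonempty by Lemma 3. It is open in the sphere because $c$ is continuous and $H$ is lower semicontinuous.

*Step 1: lifting the principal representations.* A *partial lift* of a finitely supported $\nu\in\mathcal F_x$ is a random vector $\mathbf R'$ in $K$ with $x^T\mathbf R'\sim\nu$ and

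$$\mathbb E[(x^T\mathbf R')^i(u^T\mathbf R')^j]=\mathbb E[(x^T\mathbf R)^i(u^T\mathbf R)^j]\qquad(u\perp x,\ \ j<k,\ \ i+j\le k). \tag{7}$$

Let $x\in\Omega$. If $K$ is bounded, take $[t_-,t_+]=x^TK$. Otherwise take any interval as in the definition of $\Omega$; it can be enlarged within $J_x$, so that $t_+$ approaches $H(x)$. We claim that both laws $\nu^\pm$ of Lemma 2 have partial lifts. Under (b) this is immediate.

Under (d), let $\nu$ be either law, with atoms $t_0<\dots<t_N$. Put

$$f(t)=\prod_{i<N}\Big(\frac{t-t_i}{t_N-t_i}\Big)^{e_i},$$

where all $e_i=2$, except that $e_0=1$ when $N=n+1$. In the exceptional case $k$ is odd, so $K$ is bounded and $t_0=\min x^TK$. In all cases $f\in\Pi_k$. On the closure of $x^TK$, the function $\varphi=f-1_{[t_N,\infty)}$ is nonnegative and lower semicontinuous, and vanishes exactly at the atoms. Every $\mathbf r\sim\mathcal F_x$ has $\mathbb Ef(\mathbf r)=\nu(\{t_N\})$, so the right side of (d) at $t=t_N$ equals $\nu(\{t_N\})$. Hence there are $\mathbf R_l\sim\mathcal F$ with $\mathbb E\varphi(x^T\mathbf R_l)\to0$.

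By tightness, a subsequence converges in law to some $\mathbf R'$ in $K$. Moments of order below $k$ converge, because the $k$-th absolute moments are bounded. Lower semicontinuity gives $\mathbb E\varphi(x^T\mathbf R')=0$, so $x^T\mathbf R'$ lives on $t_0,\dots,t_N$. Since $N\le k-1$, its moments identify its law as $\nu$.

It remains to check (7) when $i+j=k$, where necessarily $i\ge1$. This is clear if $K$ is bounded. If $k$ is even, the nonnegative variables $(x^T\mathbf R_l)^k$ converge in law and have the same mean as their limit, so they are uniformly integrable. By Hölder's inequality, so are $(x^T\mathbf R_l)^i(u^T\mathbf R_l)^j$. The claim follows.

*Step 2: first conditional moments.* Fix $x\in\Omega$ and a unit vector $u\perp x$. Let $\mathbf R^\pm$ be partial lifts of $\nu^\pm$, and put

$$g_j^\pm(t)=\mathbb E[(u^T\mathbf R^\pm)^j\mid x^T\mathbf R^\pm=t]\qquad(j<k).$$

By (7) and Lemma 4, $g_j^+$ agrees with a polynomial in $\Pi_j$ on the atoms of $\nu^+$. The affine function $g_1^+$ is orthogonal to $1$ and $t$ under $\nu^+$, since $\mu=0$ and $\Sigma=\mathbb I$. So $g_1^+=0$, and (7) gives

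$$\mathbb E[(x^T\mathbf R)^{i}\,u^T\mathbf R]=0\qquad(0\le i\le k-1). \tag{8}$$

As $u$ was arbitrary, $\mathbb E[\mathbf R^+\mid x^T\mathbf R^+=t_+]=t_+x$, and this point lies in $K$ by convexity. Let $t_+$ approach $H(x)$, and repeat the argument for $-x$. Since $0\in K$, we obtain

$$\{tx:t\in J_x\}\subseteq K\qquad(x\in\Omega). \tag{9}$$

*Step 3: the moments and the support are spherical.* By (8), the tangential derivatives of each polynomial $c_j$, $j\le k$, vanish on $\Omega$. The sphere is connected since $m\ge2$, so by analyticity each $c_j$ is constant on it. Thus

$$\mathbb E(a^T\mathbf R)^j=c_j|a|^j\qquad(a\in\mathbb R^m,\ j\le k), \tag{10}$$

and $c_j=0$ for odd $j$.

By (9), $H(x')\ge H(x)\cos\psi$ whenever $x\in\Omega$ and the unit vector $x'$ makes an angle $\psi<\pi/2$ with $x$. If the arc from $x$ to $x'$ lies in $\Omega$, splitting it into $L$ equal parts gives $H(x')\ge H(x)\cos^L(\psi/L)$. Let $L\to\infty$ and exchange $x$ and $x'$. It follows that $H$ is locally constant on $\Omega$.

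So $J_x$ is one fixed interval $J$ on a connected component of $\Omega$. If $x'$ is in the closure of this component, then (9) and the closedness of $K$ give $J\subseteq J_{x'}$. Since $c$ is constant, $x'\in\Omega$. The component is therefore open and closed, hence the whole sphere. Thus $H$ is a constant $\rho\in(0,\infty]$, and $K=\{z:|z|\le\rho\}$. Also $\rho^2\ge\mathbb E|\mathbf R|^2=m$.

If $k\le3$, this proves (c), with $b=-1/(\rho^2-1)$ for finite $\rho$ and $b=0$ otherwise.

*Step 4: second conditional moments.* Let $k\ge4$, and write $g_2^+(t)=a_0+a_1t+bt^2$. Comparing coefficients of $\tau^2$ in (10) for $a=x+\tau u$ gives $\mathbb E[(x^T\mathbf R)^i(u^T\mathbf R)^2]=c_{i+2}/(i+1)$. Hence, by (7),

$$\frac{c_{i+2}}{i+1}=a_0c_i+a_1c_{i+1}+bc_{i+2}\qquad(0\le i\le k-2).$$

The cases $i=0,1$ give $a_0=1-b$ and $a_1=0$. Since $\nu^+$ has at least three atoms, $c_4-1=\int(t^2-1)^2d\nu^+>0$. The case $i=2$ then gives

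$$b=\frac{c_4-3}{3(c_4-1)}<\frac13 .$$

In particular, $b$ does not depend on the interval chosen in Step 1. The even cases read

$$\big(1-(2s+1)b\big)c_{2s+2}=(2s+1)(1-b)c_{2s}\qquad(0\le s<n).$$

Even moments are positive, so $(2n-1)b<1$ and $c_{2s}=(2s-1)!!\,\theta_s$. Powers of linear forms span the homogeneous polynomials, so (10) gives (2).

Finally, $\mathbf R^+$ lies in the ball $K$. At the atom $t_+$ this yields

$$0\le 1-b+bt_+^2\le\rho^2-t_+^2 .$$

If $\rho=\infty$, then $t_+$ can be arbitrarily large, so $b\ge0$. If $\rho<\infty$, then $t_+=\rho$, so $b=-1/(\rho^2-1)\ge-1/(m-1)$. In both cases $b$ is admissible and $K=\{h\ge0\}$. This is (c). ∎

Theorem 3 decides concrete cases at once. Assume $m\ge2$ and nontrivial data.

* The property never holds on a box, a simplex, an orthant or a half-space, whatever the moments.
* For $k=2$ it holds exactly when $K$ is the whole space or a Mahalanobis ball centered at the mean.
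* On the whole space, it holds for $k=3$ exactly when all third central moments vanish. For $k=4$ it holds exactly when, in addition, all directions have the same kurtosis $\kappa\ge3$.
* The multivariate Laplace law, a Gaussian with exponentially distributed variance, has $\kappa=6$ and hence $b=1/5$. Its moments have the property for $k\le5$ and lose it for $k\ge6$.

## 4 Application to Worst-case Value-at-risk

The worst-case $\epsilon$-VaR is the infimum of all $\alpha$ such that

$$\inf_{\mathbf R\sim(\mu,\Sigma)_{k,b}}\Pr(-x^T\mathbf R\le\alpha)\ge1-\epsilon. \tag{11}$$

In this section and the next, $k=2n$ and $\operatorname{rank}\Sigma\ge2$. Put $\mu_x=x^T\mu$ and $\sigma_x=\sqrt{x^T\Sigma x}$.

Let $\phi_j$ be the orthonormal polynomials, with positive leading coefficients, of the standardized univariate Student, Gaussian or Pearson type II law with parameter $b$. Put $C(s,t)=\sum_{j=0}^n\phi_j(s)\phi_j(t)$. Let $\xi<\rho$ be the largest zero of $\phi_n$ if $b\ge0$, and of $\phi_{n+1}$ if $b<0$. By interlacing of zeros, $\phi_1,\dots,\phi_n$ are positive and increasing on $(\xi,\infty)$. For $0<\epsilon<1/C(\xi,\xi)$ we may therefore define $t_\epsilon>\xi$ and $v_\epsilon$ by

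$$C(t_\epsilon,t_\epsilon)=1/\epsilon,\qquad v_\epsilon=\min(t_\epsilon,\rho).$$

**Proposition 1** *For $0<\epsilon<1/C(\xi,\xi)$, the worst-case $\epsilon$-VaR over $(\mu,\Sigma)_{2n,b}$ equals $-\mu_x+v_\epsilon\sigma_x$.*

The univariate bound behind this statement is due to Chebyshev, Markov and Stieltjes. What is new is that it remains exact when all mixed moments and the ellipsoid are imposed.

**Proof:** The case $\sigma_x=0$ is trivial. Otherwise Corollary 1 reduces the problem to a loss $\mathbf z\sim(0,1)_{2n,b}$. For $t>\xi$ let $Q_t(s)=C(s,t)^2/C(t,t)^2$. Then $Q_t\ge1$ on $[t,\infty)$ and $\mathbb EQ_t(\mathbf z)=1/C(t,t)$. Together with $\mathbf z\le\rho$, this gives $\Pr(\mathbf z>v_\epsilon)\le\epsilon$.

For sharpness we use a classical quadrature formula ([17], Chapter 1). If $\phi_n(t)\ne0$, then $C(\cdot,t)$ has $n$ simple real zeros, and some law $\nu_t$ carried by these zeros and $t$ has the prescribed moments up to order $2n$. Its mass at $t$ is $1/C(t,t)$.

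Let $\xi<t<v_\epsilon$. The zeros are below $\xi$, since $C(s,t)>0$ for $s\ge\xi$. If $b<0$ they are also above $-\xi$. Indeed, by the Christoffel–Darboux formula, $(s-t)C(s,t)$ is a positive multiple of $\phi_{n+1}(s)\phi_n(t)-\phi_n(s)\phi_{n+1}(t)$. By parity this is nonzero, with sign $(-1)^{n+1}$, for $s\le-\xi$. Hence $\nu_t\in(0,1)_{2n,b}$. It puts mass greater than $\epsilon$ at $t$, so its VaR is $t$. Let $t\uparrow v_\epsilon$. ∎

For $\epsilon<\frac12$, two cases are particularly simple. With mean, covariance and Mahalanobis distance at most $\rho$,

$$v_\epsilon=\min\Big(\rho,\sqrt{(1-\epsilon)/\epsilon}\Big).$$

With four moments and kurtosis $\kappa=3(1-b)/(1-3b)\ge3$, we have $C(t,t)=1+t^2+(t^2-1)^2/(\kappa-1)$, and so

$$v_\epsilon^2=\tfrac12\Big(3-\kappa+\sqrt{(\kappa-1)(\kappa-9+4/\epsilon)}\Big).$$

At $\epsilon=0.01$, mean and covariance alone give the coefficient $9.95$. Four moments reduce it to $4.56$ for $\kappa=6$, and to $3.75$ for $\kappa=3$.

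**Classification, linear programs, portfolios and MDPs:** The four problems treated in [1] all rest on constraints of the form (11). For fixed $\epsilon$ in the above range, each such constraint is equivalent to the second order cone constraint $\alpha\ge-\mu_x+v_\epsilon\sigma_x$. The additional information changes one scalar and leaves the size of the program unchanged.

## 5 Application to Worst-case Conditional Value-at-risk

The $\epsilon$-CVaR of a loss $\mathbf z$ is $\min_\alpha\{\alpha+\frac1\epsilon\mathbb E(\mathbf z-\alpha)_+\}$, and it is at least the $\epsilon$-VaR [18]. Under mean and covariance information the worst cases of the two criteria coincide [1; 3]. This persists at every even order.

**Proposition 2** *For $0<\epsilon<1/C(\xi,\xi)$, the worst-case $\epsilon$-CVaR of $-x^T\mathbf R$ over $(\mu,\Sigma)_{2n,b}$ equals $-\mu_x+v_\epsilon\sigma_x$.*

**Proof:** Again it suffices to treat $\mathbf z\sim(0,1)_{2n,b}$, and Proposition 1 gives the lower bound. For the upper bound, let $t=t_\epsilon$ and $Q=Q_t$. All zeros of $Q$ are real, and the largest one, $s_0$, is below $t$. Thus $Q$ is convex on $[s_0,\infty)$ and $Q'(t)>0$. The tangent at $t$ lies below $Q$ on $[s_0,\infty)$, and is consequently nonpositive on $(-\infty,s_0]$. Since $Q\ge0$ and $Q(t)=1$, setting $\alpha=t-1/Q'(t)$ gives

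$$Q'(t)\,(s-\alpha)_+\le Q(s)\qquad(s\in\mathbb R).$$

As $\mathbb EQ(\mathbf z)=\epsilon$, the CVaR is at most $\alpha+1/Q'(t)=t_\epsilon$. If $\rho<\infty$, the choice $\alpha=\rho$ shows that it is also at most $\rho$. ∎

**Implications for portfolio selection:** In this range of $\epsilon$, worst-case VaR and worst-case CVaR select the same portfolios. These are mean-variance efficient, because both criteria equal $-\mu_x+v_\epsilon\sigma_x$ with $v_\epsilon>0$.

## 6 Concluding Remarks

For moments of any order and closed convex supports, the projection property singles out the Student, Gaussian and Pearson type II data. For these, every law-invariant worst-case analysis of a projection reduces exactly to the lower dimension. For all other nontrivial data the projected problem still gives an upper bound. If the order is even or the support is bounded, that bound is strictly conservative for some tail probability.

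Our converse uses one dimensional projections and convexity of the support. It does not classify the families for which surjectivity is required only in one fixed dimension $d\ge2$. Nor does it cover nonconvex supports or the shape-restricted families of Theorem 2.
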